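\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gmut}{G_{\mathrm{mut}}}
\newcommand{\Gsym}{G_{\mathrm{sym}}}
\newcommand{\tGmut}{\tilde G_{\mathrm{mut}}}
\newcommand{\Onf}{\Omega_{\mathrm{noisefree}}}
\newcommand{\Ony}{\Omega_{\mathrm{noisy}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}

\title{A short proof of cluster identification\\ in mutual $k$-nearest neighbor graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maier, Hein and von Luxburg showed that the mutual $k$-nearest neighbor graph of a random sample identifies a level set cluster with an explicit exponential error bound, and that this bound is best for a value of $k$ linear in the sample size. We give a short proof of their theorem, with the same $k$ and the same rates, in both the noise-free and the noisy case. We move one ball through the cluster and order the sample points by the time at which it first touches them. A comparison of two volumes then shows that every point but the first is likely to have an earlier neighbor. The proof needs no covering number, no lower bound on the nearest neighbor radii, no uniform convergence theorem and no tuning of a length scale.
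\end{abstract}

\section{Introduction}

A simple way to cluster data is to join nearby points and to report the connected components of the resulting graph. Suppose that the data are $n$ independent draws from a density, and that the true clusters are the components of one of its level sets. One then wants to know how likely the graph is to recover a given cluster, and how many neighbors each point should be given.

The main theorem of Maier, Hein and von Luxburg \cite[Theorem~1]{MHL} addresses both questions for the mutual $k$-nearest neighbor graph. Most of the work in its proof goes into showing that the points of a cluster are connected. The inner part of the cluster is covered by small balls, the balls are counted by a packing argument, and a collar along the boundary is attached separately. All balls have to be occupied, and all nearest neighbor radii have to be large compared with the balls. These demands compete, and the radius of the balls is tuned by means of a Kullback--Leibler tail bound.

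In this paper we replace these steps by one ordering of the sample and one volume ratio. The theorem then follows from a union bound over the sample points. Two hypotheses which are used tacitly in \cite{MHL} are stated explicitly here, and Section~\ref{sec:discussion} explains why no proof can dispense with them.

\section{Main constructions and results}

We first describe the problem and the idea of the proof. Precise assumptions and statements are given in Sections~\ref{sec:notation} and~\ref{sec:statements}.

\paragraph{Neighborhood graphs.}
Let $X_1,\dots,X_n$ be independent points of $\R^d$ with density $p$, and let $1\le k<n$. The \emph{mutual} graph $\Gmut(n,k)$ joins two sample points if each is among the $k$ nearest neighbors of the other. The \emph{symmetric} graph $\Gsym(n,k)$ joins them if at least one of these two relations holds. Distances are Euclidean, and a point is not its own neighbor.

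\paragraph{The cluster model.}
Let $L(s)$ be the closure of $\{p\ge s\}$. For a fixed $t>0$, the \emph{clusters} are the connected components of $L(t)$, and points outside $L(t)$ are \emph{background points}. In the \emph{noise-free case} $p$ vanishes outside $L(t)$. In the \emph{noisy case} it need not.

\paragraph{The clustering algorithms.}
Without noise one reports the components of $\Gmut(n,k)$. With noise one computes a density estimate $\hat p_n$, deletes the vertices with $\hat p_n(X_j)<t-\eps$, and then deletes the components with fewer than $\delta n$ vertices. What is left is called $\tGmut(n,k,t-\eps,\delta)$. The symmetric graph is treated in the same way.

\paragraph{The cluster identification problem.}
In the noise-free case a cluster is \emph{identified} if its sample points lie in one component of the graph, and this component contains no point of another cluster. In the noisy case it is \emph{roughly identified} if none of its points is deleted, the same two properties hold in the final graph, and no component of that graph consists of background points only. These are the events whose probabilities are bounded in \cite{MHL}.

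\paragraph{Main results, intuitively.}
The probability that a cluster falls apart decays exponentially in $k$. The probability that it is linked to another cluster is exponentially small as long as $k$ stays below a certain multiple of $n$. Balancing the two bounds gives a $k$ linear in $n$. We also show that no $k$ of smaller order can do as well.

\paragraph{Proof techniques, intuitively.}
Inflate a ball inside the cluster and move it around until it has visited every interior point. At the moment when it first touches a point $x$, its whole interior has been visited before. So $x$ lies on the boundary of a ball $W(x)$ of earlier points, whatever the shape of the cluster and however close $x$ is to its boundary.

Let $R$ be the distance from $x$ to its $k$-th nearest neighbor. Every sample point closer to $x$ than $R/2$ is a mutual neighbor of $x$. Unless $W(x)$ is too small, its part within distance $R/2$ of $x$ contains a ball of radius $R/4$. That ball fills a fraction $4^{-d}$ of the ball of radius $R$, so it is unlikely to be missed by all the $k-1$ nearest neighbors of $x$. The value of $R$ cancels, which is why no length scale has to be tuned.

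\paragraph{Building blocks from the literature.}
Brito et al.\ \cite{BCQY} proved that $k$ of order $\log n$ suffices asymptotically in the noise-free case. The model, the algorithm and Theorem~\ref{thm:main} are due to \cite{MHL}. We also follow that paper in isolating a cluster through its largest nearest neighbor radius, and in the counting argument which handles the noise.

The closest later proofs of connectedness are those of Chaudhuri, Dasgupta, Kpotufe and von Luxburg \cite{CD,KL,CDKL}. They select a chain of sample points which advances along a path in the cluster, and our sweep is related to this idea. Their arguments rest on Vapnik--Chervonenkis bounds and on separate estimates for the nearest neighbor radii. They assume H\"older continuity or a dense buffer zone around the cluster, and they do not provide the explicit rate considered here. Recent work on edges between clusters \cite{KDZ} again uses covering and packing.

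Joining each point to one closer to a fixed origin is the rule behind the radial spanning tree of Baccelli and Bordenave \cite{BB}. While our ball is being inflated, our order is theirs. Comparing volumes in the nearest neighbor ball of an extreme point of a component is a technique of Balister et al.\ \cite{BBSW}; see also Walters \cite{Walters}. What we add is the order of first contact with a moving ball, which lets a single such comparison handle a whole non-convex cluster, boundary included.

\section{General assumptions and notation}\label{sec:notation}

\paragraph{Density and clusters.}
The density $p$ is bounded and $\mu$ is its measure. The clusters $C^{(1)},\dots,C^{(m)}$ are compact, with non-empty interior and smooth boundary, and $p\ge t$ on each of them. We fix one cluster $C=C^{(i)}$ and omit the index $i$ from its parameters. We put $\beta=\mu(C)$ and $p_{\max}=\sup_C p$.

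\paragraph{Separation of the clusters.}
Fix $\tilde\eps\in(0,t/2)$ and let $\tilde C^{(j)}$ be the component of $L(t-2\tilde\eps)$ which contains $C^{(j)}$. Write $\tilde C=\tilde C^{(i)}$ and $\tilde\beta=\mu(\tilde C)$. In the noise-free case $\tilde C=C$. The numbers $u,\rho>0$ are assumed to satisfy
\[
\dist(\tilde C,\tilde C^{(j)})\ge u\quad(j\ne i),
\qquad
\mu(B(x,u))\ge\rho\quad(x\in\tilde C).
\]

\paragraph{Geometry of the clusters.}
Let $K_\nu=\{x\in C:\dist(x,\partial C)>\nu\}$ be the cluster without its collar of width $\nu$. We use the covering radius $\nu_{\max}>0$ of \cite{MHL} only through the following property.
\begin{itemize}
\item[(G)] For $0<\nu<\nu_{\max}$ the set $K_\nu$ is connected, and every interior point of $C$ is at distance less than $\nu$ from it.
\end{itemize}
In \cite{MHL}, $\nu_{\max}$ is at most the curvature radius $\kappa$ of $\partial C$. The collar step of that paper takes for granted that balls of such radii fit inside $C$ at every boundary point, and this implies (G). Indeed, let $\nu<s<\nu_{\max}$, and push every point of depth less than $s$ along its inner normal to depth $s$. This maps $C$ continuously onto the set of points of depth at least $s$. These sets are therefore connected, and so is their increasing union $K_\nu$. A given interior point moves by less than $\nu$ if $s$ is close to $\nu$.

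\paragraph{Density estimation in the noisy case.}
We take $\hat p_n(x)=(nh^d)^{-1}\sum_j H((x-X_j)/h)$. The kernel $H$ is bounded and even, with $\int H=1$ and $\int(1+\|v\|^2)|H(v)|\,dv<\infty$. The parameters $h,\eps,\delta>0$ do not depend on $n$.

\paragraph{Further notation.}
Balls $B(x,r)$ are open, and $\eta_d$ is the volume of the unit ball. A set is \emph{vacant} if it contains no sample point. The distance from a sample point $x$ to its $k$-th nearest neighbor is $R(x)$. We discard null events such as ties between distances or sample points on $\partial C$. Finally,
\[
a=\frac{t}{4^d\,p_{\max}}\le\frac14 .
\]

\section{Exact statements of the main results}\label{sec:statements}

The results involve two conditions. The second concerns only the noisy case.
\begin{itemize}
\item \emph{Condition 1:}
\begin{align*}
k&\ge 4^{d+1}\,\frac{p_{\max}}{t}\,\log\big(2\cdot 8^d\,p_{\max}\vol(C)\,n\big),\\
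k&\le (n-1)\min\Big\{\frac{\rho}{2}-\frac{2\log(\tilde\beta n)}{n-1},\;
2\cdot4^d\,\eta_d\,p_{\max}\min\{u^d,\nu_{\max}^d\}\Big\}.
\end{align*}
\item \emph{Condition 2:} The density has bounded continuous derivatives up to order three, $\beta>2\delta$, and $\eps\le\tilde\eps$ is so small that
\[
L(t-2\eps)\subseteq\bigcup_j\tilde C^{(j)}
\qquad\text{and}\qquad
\mu\big(L(t-2\eps)\setminus L(t)\big)\le\delta/2 .
\]
\end{itemize}
Condition~1 is that of \cite{MHL}. In Condition~2 of \cite{MHL} the mass bound refers to the components of $L(t-2\eps)$ which contain clusters, and the proofs of Propositions~1 and~6 there assume that no other components exist. Together these imply the version above. Its requirements on $\eps$ hold for all small $\eps$, because the compact sets $L(t-2\eps)$ decrease to $L(t)$, which lies in the interior of $\bigcup_j\tilde C^{(j)}$.

\begin{theorem}[Optimal $k$ for one cluster in the mutual graph]\label{thm:main}
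Let $k$ satisfy Condition~1, and put
\[
E(k)=\min\Big\{\frac{a(k-1)}{4},\;\frac{(n-1)\rho}{4}-\frac{k-1}{2}\Big\}.
\]
In the noise-free case, $C$ fails to be identified with probability at most $2e^{-E(k)}$. In the noisy case there are constants $C_1,C_2>0$, depending only on $p$ and $H$, such that under Condition~2, for $h^2\le C_1\eps$ and large $n$, it fails to be roughly identified with probability at most
\[
2e^{-E(k)}+2e^{-n\delta/8}+e^{-C_2nh^d\eps^2}.
\]
The exponent $E$ is maximal at
\[
k^*=(n-1)\Gamma+1,\qquad \Gamma=\frac{\rho}{2+\frac{1}{4^d}\frac{t}{p_{\max}}}.
\]
If in addition $|k-k^*|\le1$, then in the two cases, respectively,
\begin{align*}
\Prob\big(C\text{ is identified in }\Gmut(n,k)\big)&\ge1-2e^{-(n-1)\Onf},\\
\Prob\big(C\text{ is roughly identified in }\tGmut(n,k,t-\eps,\delta)\big)&\ge1-5e^{-(n-1)\Ony},
\end{align*}
where
\[
\Onf=\frac{\rho}{2\cdot4^{d+1}\frac{p_{\max}}{t}+4},\qquad
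\Ony=\min\Big\{\Onf,\;\frac{n}{n-1}\frac{\delta}{8},\;\frac{n}{n-1}C_2h^d\eps^2\Big\}.
\]
\end{theorem}

This is Theorem~1 of \cite{MHL}, with the prefactors $3$ and $8$ lowered to $2$ and $5$. The value $k^*$ may be rounded either way, and the noise-free bound holds for every $n$ allowed by Condition~1. The rates in Theorems~2 and~3 of \cite{MHL} come from the same proof. Write $\rho_{\min}=\min_j\rho^{(j)}$.

\begin{theorem}[The symmetric graph, and all clusters at once]\label{thm:variants}
\leavevmode
\begin{itemize}
\item[(a)] Theorem~\ref{thm:main} holds for the symmetric graph if $\rho$ and $\tilde\beta$ are replaced by $\rho_{\min}$ and $1$, also in Condition~1.
\item[(b)] Suppose that the conditions of Theorem~\ref{thm:main} hold for every cluster, and define $k^*$ and the rates with $\rho_{\min}$ and $\max_jp_{\max}^{(j)}$. For $|k-k^*|\le1$, its last two bounds hold for all clusters simultaneously, with prefactors $2m$ and $3m+2$.
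\end{itemize}
\end{theorem}

As in \cite{MHL}, ``optimal'' means that $k^*$ maximizes the exponent of the bound. It cannot refer to the true probability, since $\rho$ is an arbitrary lower bound. The next result, which is not needed for Theorem~\ref{thm:main}, shows that the linear order is right for the true probability as well.

\begin{theorem}[The linear order is necessary]\label{thm:lower}
Let $A=3^dp_{\max}/t$. There is a constant $c>0$ such that, for $k+1\le c(n-1)$, the sample points of $C$ meet more than one component of $\Gmut(n,k)$ with probability at least $\frac{\beta}{2}e^{-2A(k+1)}$.
\end{theorem}

A small multiple of $n$ satisfies Condition~1 for large $n$, and it makes the failure probability exponentially small in $n$. By Theorem~\ref{thm:lower}, any $k$ which minimizes that probability is therefore at least a constant times $n$.

\section{Proofs}

Section~\ref{sec:props} names three ways in which a sample point can be bad, shows that the cluster is connected if none occurs, and bounds their probabilities. The theorems are deduced in Section~\ref{sec:thms}. For $N\sim\Bin(\ell,q)$ and $s>0$ we have $\E s^N=(1-q+qs)^\ell\le e^{(s-1)\ell q}$. Markov's inequality with $s=1/2$ and $s=2$ gives
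\begin{equation}\label{eq:markov}
\Prob(N\le r)\le2^{r}e^{-\ell q/2},\qquad \Prob(N\ge r)\le2^{-r}e^{\ell q}.
\end{equation}

\subsection{Main propositions for cluster identification}\label{sec:props}

\paragraph{The sweep.}
Fix $0<\nu<\nu_{\max}$. The set $K_\nu$ is open and connected, hence path connected. Visiting a countable dense subset point by point gives a continuous curve $\gamma:[0,\infty)\to K_\nu$ with dense image. We let it rest at $o=\gamma(0)$ until time $\nu$, and consider the balls
\[
W_s=B\big(\gamma(s),\min\{s,\nu\}\big)\subseteq C .
\]
For an interior point $x$ of $C$, the continuous function $f_x(s)=\|x-\gamma(s)\|-\min\{s,\nu\}$ is non-negative at $0$. By (G) and density it is negative somewhere. Let $\tau(x)$ be its first zero and put $W(x)=W_{\tau(x)}$. For $x\ne o$ we have:
\begin{itemize}
\item[(S1)] $x$ lies on the boundary of $W(x)$, and either $W(x)$ has radius $\nu$ or $W(x)=B(o,\|x-o\|)$;
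\item[(S2)] $\tau(y)<\tau(x)$ for every $y\in W(x)$, because $f_y(\tau(x))<0$.
\end{itemize}
The construction does not involve the sample. It is measurable, since the sets $\{\tau\le s\}$ are relatively closed.

We call a sample point $x$ \emph{bad} if one of the following holds:
\begin{itemize}
\item[(B1)] $x\in\tilde C$ and $R(x)\ge u$;
\item[(B2)] $x\in C$, and $W(x)$ has radius $\nu$ and is vacant;
\item[(B3)] $x\in C$, $R(x)<u$, $W(x)$ has radius at least $R(x)/4$, and $W(x)\cap B(x,R(x)/2)$ is vacant.
\end{itemize}

\begin{proposition}[Within-cluster connectedness]\label{prop:connected}
If no sample point is bad, then the sample points in $C$ induce a connected subgraph of $\Gmut(n,k)$.
\end{proposition}

\begin{proof}
Let $x_0$ be the sample point of $C$ closest to $o$, and let $x$ be any other sample point of $C$. The ball $W(x)$ is not vacant: if its radius is $\nu$ this is because (B2) fails, and otherwise it contains $x_0$ by (S1).

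It follows that $W(x)\cap B(x,R(x)/2)$ contains a sample point $y$. Indeed, if the radius of $W(x)$ is less than $R(x)/4$, the intersection is all of $W(x)$. Otherwise we use that (B1) and (B3) fail.

The closed ball of radius $\|x-y\|$ around $y$ lies in $B(x,R(x))$, which contains only $k$ sample points, $x$ and $y$ included. So $x$ and $y$ are mutual neighbors. Moreover, $y\in C$ and $\tau(y)<\tau(x)$. Repeating this step gives a path in $C$ along which $\tau$ decreases, and such a path can only stop at $x_0$.
\end{proof}

\begin{lemma}[Probability of a bad point]\label{lem:bad}
The probability that some sample point is bad is at most
\[
n\tilde\beta\,2^{k-1}e^{-(n-1)\rho/2}\;+\;n\beta\,e^{-(n-1)t\eta_d\nu^d}\;+\;n\beta\,(1-a)^{k-1}.
\]
\end{lemma}

\begin{proof}
We bound the probabilities of (B1)--(B3) given $X_1=x$. Integrating over $x\in\tilde C$ or $x\in C$ and summing over the sample then gives the three terms.

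In (B1), at most $k-1$ of the other $n-1$ points fall in $B(x,u)$, which has mass at least $\rho$, and \eqref{eq:markov} applies. In (B2), all of them miss a fixed ball of mass at least $t\eta_d\nu^d$.

For (B3), condition also on the set of indices of the $k-1$ nearest neighbors of $x$ and on the positions of all remaining points. This determines $R=R(x)$. The only constraint on the $k-1$ neighbors is that they lie in $B(x,R)$, so they are independent with law $\mu(\,\cdot\mid B(x,R))$. We may assume that $R<u$ and that $W(x)$ has radius at least $R/4$. Then $B(x,R)$ meets no other cluster, so $p\le p_{\max}$ on it. Shrinking $W(x)$ towards $x$ gives a ball of radius $R/4$ inside $W(x)\cap B(x,R/2)$, and $p\ge t$ there. Each of the $k-1$ neighbors falls in this ball with probability at least
\[
\frac{t\,\eta_d\,(R/4)^d}{p_{\max}\,\eta_d\,R^d}=a. \qedhere
\]
\end{proof}

The noisy case also needs a standard bound for the density estimate, which \cite{MHL} quotes from the literature. We derive it from Bernstein's inequality \cite{BLM}: the mean $\bar Y$ of $\ell$ independent copies of a variable $Y$ with $|Y-\E Y|\le b$ and variance at most $\sigma^2$ satisfies
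$\Prob(|\bar Y-\E Y|>s)\le2\exp\big(-\ell s^2/(2\sigma^2+2bs/3)\big)$.

\begin{lemma}[Density estimate]\label{lem:kde}
Let $\mathcal D$ be the event that $|\hat p_n(X_j)-p(X_j)|\le\eps$ for all $j$. Under Condition~2 there are $C_1,C_2>0$, depending only on $p$ and $H$, such that $\Prob(\mathcal D^c)\le e^{-C_2nh^d\eps^2}$ for $h^2\le C_1\eps$ and large $n$.
\end{lemma}

\begin{proof}
Given $X_1=x$, let $\bar Y$ be the mean of $Y_j=h^{-d}H((x-X_j)/h)$ over $j\ge2$. Taylor's formula and the symmetry of $H$ give $\E Y_j-p(x)=O(h^2)$ uniformly in $x$, so this bias is at most $\eps/4$ for a suitable $C_1$. Put $b=2\|H\|_\infty h^{-d}$ and $\sigma^2=\|p\|_\infty\|H\|_2^2h^{-d}$. For large $n$ we have $|\hat p_n(x)-\bar Y|\le b/n\le\eps/4$. Since $\eps\le\|p\|_\infty$, Bernstein's inequality gives $\Prob(|\bar Y-\E Y_j|>\eps/2)\le2e^{-2C_2nh^d\eps^2}$ for a suitable $C_2$. Now sum over the sample, and use $2n\le e^{C_2nh^d\eps^2}$ for large $n$.
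\end{proof}

\subsection{Proofs of the main theorems}\label{sec:thms}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal A$ be the event that the sample points in $C$ induce a connected subgraph of $\Gmut(n,k)$ and that $R(x)<u$ for all sample points $x\in\tilde C$. By Proposition~\ref{prop:connected}, Lemma~\ref{lem:bad} bounds $\Prob(\mathcal A^c)$, and we may let $\nu\uparrow\nu_{\max}$ in that bound. Since $\beta\le p_{\max}\vol(C)$, Condition~1 gives
\[
n\beta\le\tfrac1{16}e^{ak/4},\qquad
n\tilde\beta\le e^{(n-1)\rho/4-k/2},\qquad
(n-1)\,t\,\eta_d\,\nu_{\max}^d\ge ak/2 .
\]
Substituting, and using $(1-a)^{k-1}\le e^{a}e^{-ak}\le2e^{-ak/2}$, we obtain
\begin{equation}\label{eq:master}
\Prob(\mathcal A^c)\le e^{(k-2)/2-(n-1)\rho/4}+e^{-ak/4}\le2e^{-E(k)}.
\end{equation}
One of the two terms defining $E$ increases with $k$ and the other decreases. They agree at $k^*$, because
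\[
a\Gamma/4=\rho/4-\Gamma/2=\Onf .
\]
So $k^*$ maximizes $E$. If $|k-k^*|\le1$, then $k-2\le(n-1)\Gamma\le k$, and the middle expression of \eqref{eq:master} is at most $2e^{-(n-1)\Onf}$.

\emph{Noise-free case.} On $\mathcal A$ every edge with an endpoint in $\tilde C$ is shorter than $u$. Thus no edge joins $C$ to another cluster, and $C$ is identified.

\emph{Noisy case.} Let $\mathcal B$ be the event that $C$ contains more than $\delta n$ sample points, and $\mathcal E$ the event that $L(t-2\eps)\setminus L(t)$ contains fewer than $\delta n$. By \eqref{eq:markov} and Condition~2,
\[
\Prob(\mathcal B^c)\le(2/e)^{\delta n}\le e^{-\delta n/8},\qquad
\Prob(\mathcal E^c)\le(\sqrt e/2)^{\delta n}\le e^{-\delta n/8}.
\]
Suppose that $\mathcal A$, $\mathcal B$, $\mathcal D$ and $\mathcal E$ hold. By $\mathcal D$, thresholding keeps all sample points in $L(t)$ and none outside $L(t-2\eps)$. By $\mathcal A$, the points of $C$ then lie in one component, and by $\mathcal B$ this component is not deleted. It stays within $\tilde C$, since all remaining vertices lie in $\bigcup_j\tilde C^{(j)}$ and edges from $\tilde C$ are shorter than $u$. By $\mathcal E$, every component made of background points is deleted. So $C$ is roughly identified, and adding the four failure probabilities gives the stated bounds.
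\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
(a) The symmetric graph contains the mutual one, so connectedness carries over. To exclude edges between different sets $\tilde C^{(j)}$, extend (B1) to the points $x\in\tilde C^{(j)}$ with $R(x)\ge u^{(j)}$, for all $j$. These sets have total mass at most $1$, so the first term in Lemma~\ref{lem:bad} becomes $n2^{k-1}e^{-(n-1)\rho_{\min}/2}$. The rest is unchanged.

(b) The middle expression of \eqref{eq:master} only grows when $a$ and $\rho$ are replaced by their minima over the clusters. Sum it, and $\Prob(\mathcal B^c)$ in the noisy case, over the $m$ clusters. The events $\mathcal D$ and $\mathcal E$ are common to all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a well-known obstruction, a clump inside a vacant annulus (see \cite{Walters}). Fix an interior point $z$ of $C$, put $q=(k+1)/(n-1)$, and choose $r$ with $\mu(B(z,r))=q$. If $c$ is small, then $B(z,3r)$ lies in $C$ and has mass at most $Aq\le\beta/2$.

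Suppose that $X_n\in C\setminus B(z,3r)$, that $k+1$ other points lie in $B(z,r)$, and that the rest avoid $B(z,3r)$. The $k+1$ points are each other's nearest neighbors, so they form a component which does not contain $X_n$. This happens with probability at least
\[
\frac\beta2\binom{n-1}{k+1}q^{k+1}(1-Aq)^{n-1}\ge\frac\beta2\,e^{-2A(k+1)},
\]
since $\binom{n-1}{k+1}\ge q^{-(k+1)}$ and $1-s\ge e^{-2s}$ for $0\le s\le1/2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof shows where the constants of \cite{MHL} come from. The number $t/(4^dp_{\max})$ bounds from below the mass of a ball of radius $R/4$ relative to one of radius $R$. One factor of two in the radius makes the edge mutual. The other arises because $x$ lies on the boundary of $W(x)$ and not at its center. Condition~1 serves only to put the bound of Lemma~\ref{lem:bad}, which holds for all $n$ and $k$, into a convenient form.

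The two hypotheses which we made explicit are needed for the theorem itself. We sketch the reasons, on which none of the proofs depend. First, a bound on the principal curvatures cannot replace (G). Take a uniform density on a planar ring $1\le r\le1+w+g(\theta)$ and a distant disc, where $g$ is a fixed small smooth bump. As $w\to0$ the curvatures stay bounded, and $\rho$ and $\Onf$ can be held fixed. Yet with probability at least $e^{-O(w)n}$ the thin part of the ring contains a single sample point, opposite the bump, and that point is cut off. Second, the smallness of $\eps$ has to refer to all of $L(t-2\eps)$. Otherwise a separate plateau of height $t-\eps/2$ and mass above $\delta$ would be allowed, and for small $h$ it would survive as a component of background points.

We have not treated the asymptotic statement on exact identification in \cite[Theorem~4]{MHL}. Nor do we determine the best constant in the linear choice of $k$ for the true probability of identification. Theorems~\ref{thm:main} and~\ref{thm:lower} fix only its order.

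\end{document}
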